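# Robust facility location with logarithmically many cell problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ demand points in the plane, Manhattan distances, an estimate of the demand and a budget. The robustness of a location is the smallest error in the estimate, measured by an absolute norm, which makes the transportation cost exceed the budget. The coordinates of the demand points define a grid, and Carrizosa and Nickel find a most robust unconstrained location by optimizing over $O(n)$ of its cells. We show that $O(\log n)$ cells suffice. If an optimal solution and the optimal value of a cell are computable in $O(\mathcal K)$ time, their bound $O(n\log n+\mathcal Kn)$ thus becomes $O(n\log n+\mathcal K\log n)$. The number of cells is of optimal order among deterministic procedures which access the norm only through cell problems. If such procedures may use optimal solutions but not optimal values, the exact order is $\log^2n$. Finally, for the maximum error, the sum of errors and the Euclidean error, the problem is solved in $O(n)$ time.

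**Key words:** Location, Continuous, Robustness, Fractional programming, Geometric search, Lower bounds

## 1 Introduction

A facility must often be located before its demand is known. Let $A\subset\mathbb R^2$ be a set of $n$ demand points, and let $d_a(x)=|x_1-a_1|+|x_2-a_2|$. For a demand vector $\omega$, serving $A$ from $x$ costs

$$TC(\omega,x)=\sum_{a\in A}\omega_ad_a(x).$$

Given an estimate $\hat\omega>0$, a budget $B>0$ and a norm $\|\cdot\|$ on $\mathbb R^n$, Carrizosa and Nickel [5] define the *robustness* of $x$ as

$$\rho(x)=\inf\{\|\omega-\hat\omega\|:\ TC(\omega,x)>B,\ \omega\ge0\}.$$

We study the maximization of $\rho$ over $\mathbb R^2$ for absolute norms.

The horizontal and vertical lines through $A$ form $O(n^2)$ cells, on each of which all distances are affine. The main algorithmic result of [5], Proposition 3.8, states that if the problem on one cell can be solved in $O(\mathcal K)$ time, then a most robust location can be found in $O(n\log n+\mathcal Kn)$ time. The robustness criterion has since been studied in competitive [3], discrete [6] and more general continuous [8] settings, but we know of no published improvement of this bound.

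Two general techniques come close to the question.

1. Multidimensional search in the style of Megiddo [12] and Zemel [15] nests one bisection inside another. Here it easily gives $O(\log^2n)$ cell problems, see Section 2.2.
2. Centerpoint methods [1], [10] dispose of a finite set of candidate points in logarithmically many steps. However, they need subgradients at points of their own choice. Solving a cell problem yields only a point, which we cannot choose, and its value.

In this paper the following results are proved.

1. $O(\log n)$ cell problems suffice, and the total time is $O(n\log n+\mathcal K\log n)$ (Theorem 3.2). The procedure is deterministic. It uses only the optimal solutions of the cell problems and comparisons between their optimal values.
2. Any deterministic procedure which accesses the norm only through cell problems needs $\Omega(\log n)$ of them. If it ignores the optimal values, as the elimination rules of [5] and nested bisection do, it needs $\Omega(\log^2n)$ (Theorem 3.3).
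3. For the four error norms (2.2)–(2.5) of [5], the problem can be solved in $O(n)$ time (Proposition 3.4).

The first result is the main one. It borrows the idea of trimming many sorted columns at their medians from Johnson and Mizoguchi [11], and it uses Megiddo's simultaneous bisection of two point sets [13]. The new step is Lemma 3.1, which obtains such a trimming from four cell problems. The instances for the second result adapt the herringbone construction of Etessami, Papadimitriou, Rubinstein and Yannakakis [9] from monotone maps to convex functions. The third result is an application of the pruning technique of [12], [15].

Section 2 collects the properties of the model that we need. Section 3 contains the procedures and their complexity, and Section 4 some open questions. The lower bounds are proved in the Appendix. Running times count arithmetic operations and comparisons of real numbers.

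## 2 The model

We keep the three assumptions of [5]:

$$n\ge2,\tag{A1}$$

$$\|\cdot\|\text{ is absolute, i.e. invariant under changes of sign of the coordinates},\tag{A2}$$

$$\min_xTC(\hat\omega,x)<B.\tag{A3}$$

### 2.1 Some reformulations

Let $\|\cdot\|^\circ$ be the dual norm, and put

$$N(x)=B-TC(\hat\omega,x),\qquad D(x)=\|(d_a(x))_{a\in A}\|^\circ .$$

By [5, Proposition 2.2], $\rho=\max\{0,N/D\}$. The function $N$ is concave. The dual of an absolute norm is absolute, hence monotone [2], so $D$ is convex. It is positive by (A1).

The quotient $N/D$ is guaranteed to be quasiconcave only where $N\ge0$. We therefore work with

$$F(x)=\begin{cases}N(x)/D(x)&\text{if }N(x)\ge0,\\ N(x)&\text{otherwise.}\end{cases}$$

By (A3), the maximizers of this continuous function are the most robust locations.

Let $X$ and $Y$ be the sets of abscissae and ordinates of $A$. If one of them is a singleton, add a second value to it. Put $R=[\min X,\max X]\times[\min Y,\max Y]$. Consecutive values of $X$ bound a *column* of $R$, and consecutive values of $Y$ bound a *row*. A *cell* is the closed rectangle common to a column and a row.

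To *solve* a cell $Q$ means to find a maximizer of $F$ on $Q$, together with its value. If $N\le0$ at all four corners, the best corner is a maximizer, and it is found in $O(n)$ time without using the norm. Otherwise this is exactly the cell problem $\max_QN/D$ of [5].

**Lemma 2.1.** *$F$ attains its maximum in $R$. For every $\gamma\in\mathbb R$ there is a concave function $G_\gamma$ on $\mathbb R^2$ which has everywhere the sign of $F-\gamma$. In particular, if $F(x)>F(p)$, then $F>F(p)$ on the segment $(p,x]$.*

*Proof.* Projection onto $R$ increases no distance $d_a$, so it does not decrease $F$. Take $G_\gamma=N-\gamma D$ for $\gamma\ge0$ and $G_\gamma=N-\gamma$ for $\gamma<0$. The last assertion follows from the concavity of $G_{F(p)}$. □

**Lemma 2.2.** *Let $p$ maximize $F$ on a cell $Q$. There is a vector $g\in\mathbb R^2$ such that*

1. *$g\cdot(x-p)\ge0$ for all $x\in Q$;*
2. *for all $x\in\mathbb R^2$, $F(x)\ge F(p)$ implies $g\cdot(x-p)\le0$, and $F(x)>F(p)$ implies $g\cdot(x-p)<0$;*
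3. *$g_1\ge0$ unless $p$ is on the right side of $Q$, and $g_1\le0$ unless it is on the left side; $g_2\ge0$ unless $p$ is on the top side, and $g_2\le0$ unless it is on the bottom side.*

*Proof.* The point $p$ maximizes $G=G_{F(p)}$ on $Q$, and $G(p)=0$. By the optimality condition for concave maximization [14, Theorem 27.4], $G$ has a supergradient $-g$ at $p$ satisfying 1. Then $G(x)\le-g\cdot(x-p)$ for all $x$, which gives 2. Part 3 follows from 1. □

We call $g$ the *normal* of $p$. It appears only in the proofs and is never computed.

### 2.2 A first solution approach

**Lemma 2.3.** *Let $T$ be an axis-parallel rectangle, and let $\alpha<\beta$ lie in the range of $x_j$ on $T$. Let $p$ maximize $F$ on the slab $\{x\in T:\alpha\le x_j\le\beta\}$. If $p_j<\beta$, no $x\in T$ with $x_j\ge\alpha$ is better than $p$. If $p_j>\alpha$, no $x\in T$ with $x_j\le\beta$ is better than $p$.*

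*Proof.* Otherwise the points of $(p,x]$ close to $p$ would lie in the slab, and they would be better than $p$ by Lemma 2.1. □

Thus either $p$ is optimal on $T$, or we may pass to the part of $T$ on one side of the slab, and this part contains $p$. Bisection over the rows therefore maximizes $F$ on a column with $O(\log n)$ cell problems. A second bisection over the columns gives

**Corollary 2.4.** *A most robust location can be found from the optimal solutions of $O(\log^2n)$ cell problems, without using their values.*

## 3 Solution procedures

### 3.1 A search procedure

To save a logarithmic factor, we bisect all vertical grid lines at the same time.

Let $z$ be the best solution returned so far. A point $x$ is *dominated* if $F(x)\le F(z)$. A point $w$ is *settled* once we know a closed vertical half-line starting at $w$ which consists of dominated points. If $p$ is a returned solution with normal $g$, Lemma 2.2 gives the rule

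$$\text{if we can deduce that }g\cdot(w-p)\ge0,\text{ then }w\text{ is settled.}\tag{3.1}$$

The half-line points upwards if $p$ is not on the top side of its cell, and downwards otherwise.

A line *bisects* a finite set if each of its two closed sides contains at least half of the set.

**Lemma 3.1.** *Let $t<u<u'<\max X$ be values of $X$ with $u'-t\ge4(u-t)$. Let $W_L,W_R\subset R$ be nonempty sets of $O(n)$ points, with ordinates strictly between $\min Y$ and $\max Y$. Suppose that the abscissae of $W_L$ lie in $[t,u]$ and those of $W_R$ are at least $u'$. Let a line $\lambda$ be given which is neither horizontal nor vertical and bisects both sets.*

*Then, with $X$ and $Y$ sorted, at most four cell problems and $O(n)$ further operations settle at least a quarter of $W_L$ or a quarter of $W_R$.*

*Proof.* An invertible affine change of each coordinate preserves the grid structure and the concavity of the functions $G_\gamma$, hence also Lemma 2.2. We may therefore assume that $t=0$, so that $u'\ge4u>0$, and that $\lambda$ is the line $x_2=x_1$. Since $W_L$ has a point on or below $\lambda$, we have $\min Y<u$. Likewise $\max Y>u'$. We stop, and speak of *success*, as soon as the required number of points is settled.

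*The first cell.* The values of $Y$ cut $[u,u']$ into subintervals. Let $s$ be the length of a longest one, and $m$ its midpoint. Solve a cell which contains $(m,m)$ and lies between the lines $x_1=u$ and $x_1=u'$. Let $p$ be the solution and $g$ its normal.

- If $p$ is on neither the top nor the right side, then $g\ge0$. The points of $W_R$ on or above $\lambda$ are coordinatewise at least $(m,m)$, so they are settled.
- If $p$ is on neither the bottom nor the left side, then $g\le0$. The points of $W_L$ on or below $\lambda$ are settled in the same way.

Otherwise $p$ is the upper left corner, and we put $\sigma=1$, or the lower right corner, and we put $\sigma=-1$. Define the linear function

$$h(x)=\sigma(x_2-x_1).$$

The row of the cell covers the ordinates $[m-s/2,m+s/2]$, so $h(p)\ge s/2$.

Call a returned solution $v$ a *pivot* if $u\le v_1\le u'$, $h(v)\ge s/2$, and $v$ is the upper left ($\sigma=1$) or lower right ($\sigma=-1$) corner of its cell. Thus $p$ is a pivot. Put $e=(0,-\sigma)$. Then $h(e)=-1$, and the normal $g$ of any pivot satisfies $g\cdot e\ge0$. Finally, let

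$$T_L=\{w\in W_L:h(w)\le0\},\qquad T_R=\{w\in W_R:h(w)\le0\}.$$

Settling half of one of these two sets is a success.

*Three rules.* Let $v$ be a pivot. Let $T$ be $T_L$, provided $v_1>u$, or $T_R$, provided $v_1<u'$. The *aiming segment* from $v$ to $T$ is $[v,w^*]$, where $w^*\in T$ has median slope as seen from $v$. Its line bisects $T$. A point $q$ of this segment *screens* $T$ if, for some coordinate $j$, we have $q_j\ne v_j$ and $q_j$ lies weakly between $v_j$ and $w_j$ for all $w\in T$.

**(a)** *If $q$ screens $T$, and a cell containing $q$ returns $p$ with $F(p)\le F(v)$, we have success.*

Let $g$ be the normal of $p$. Then $g\cdot(q-p)\ge0\ge g\cdot(v-p)$, so $g\cdot(q-v)\ge0$. Let $k\neq j$ be the other coordinate and $e_k$ its unit vector. Every $w\in T$ has the form

$$w=q+\alpha(q-v)+\beta e_k,\qquad\alpha\ge0,$$

so $g\cdot(w-p)\ge\beta g_k$. Each of the inequalities $\beta\ge0$ and $\beta\le0$ holds for at least half of $T$. By Lemma 2.2 we know that $g_k\ge0$ or that $g_k\le0$, so (3.1) settles half of $T$.

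**(b)** *If a returned solution $p$ satisfies $F(p)>F(v)$ and $h(p)\le h(v)$, we have success.*

Let $g$ be the normal of $v$. For every $x$,

$$x-v=(x_1-v_1)(1,1)+(h(v)-h(x))\,e.$$

Taking $x=p$ gives $(p_1-v_1)(g_1+g_2)<0$. If $p_1>v_1$, then $g_1+g_2<0$, and the same identity gives $g\cdot(w-v)\ge0$ for all $w\in T_L$. If $p_1<v_1$, it gives this inequality for all $w\in T_R$.

**(c)** *If $v_1=u$, and a returned solution $p$ satisfies $p_1=u'$, $F(p)>F(v)$ and $h(p)\le h(v)u'/u$, we have success.*

Let $g$ again be the normal of $v$, and use

$$x-v=\Big(\frac{x_1}u-1\Big)v+\Big(\frac{x_1}u\,h(v)-h(x)\Big)e.$$

Taking $x=p$ gives $g\cdot v<0$. For $x=w\in T_L$, the first coefficient is nonpositive and the second is nonnegative, because $0\le w_1\le u$. Hence $T_L$ is settled.

*Moving the pivot.* Let $\xi\in\{u,u'\}$ with $\xi\ne v_1$. Aim from $v$ at $T_L$ if $\xi=u$, and at $T_R$ if $\xi=u'$. The point $q$ of the aiming segment with $q_1=\xi$ screens this set, and $h(q)\le h(v)$. Solve a cell which has $q$ on its left side if $\sigma=1$, and on its right side if $\sigma=-1$. Such a cell exists because $\min X<\xi<\max X$. Let $p$ be the solution and $g$ its normal. Unless (a) or (b) applies,

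$$F(p)>F(v)\quad\text{and}\quad h(p)>h(v)\ge h(q).$$

- Let $\sigma=1$. As $p_1\ge q_1$, we get $p_2>q_2$, so $g_2\le0$. If $p$ is not on the left side, then $g\le0$. This settles $T_L$, whose points satisfy $w_2\le w_1\le p_1<p_2$. If $p$ is on the left side but not on the top side, then $g_2=0$ and $g_1\ge0$, which settles $T_R$.
- Let $\sigma=-1$. As $p_1\le q_1$, we get $p_2<q_2$, so $g_2\ge0$. If $p$ is not on the right side, then $g\ge0$. This settles $T_R$, whose points satisfy $w_2\ge w_1\ge p_1>p_2$. If $p$ is on the right side but not on the bottom side, then $g_2=0$ and $g_1\le0$, which settles $T_L$.

So a move costs one cell problem. It ends with success or with a strictly better pivot on the line $x_1=\xi$.

*The second and third cells.* Move the pivot to $u$, unless it is already there, and then to $u'$. Suppose there is no success. We obtain pivots $v$ and $v'$ with $v_1=u$ and $v'_1=u'$. Put $H=h(v)$ and $H'=h(v')$. Since (c) does not apply,

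$$H'>Hu'/u\ge4H\ge2s.\tag{3.2}$$

We claim that $\sigma=1$. If not, $v'=(u',u'-H')$ is the lower right corner of a cell containing a point $q$ with $q_2\ge u'-H$. Hence the open interval $I=(u'-H',u'-H)$ contains no value of $Y$. But $v_2=u-H$ belongs to $Y$ and is smaller than $u'-H$. Therefore

$$u-H\le u'-H'<\frac{u'}u(u-H),$$

which forces $H<u$. Then $I\cap[u,u']$ has length

$$\min\{H'-H,\ u'-u-H\}>2H\ge s.$$

This contradicts the definition of $s$.

*The fourth cell.* We now have $v=(u,u+H)$ and $v'=(u',u'+H')$. Aim from $v'$ at $T_L$. It suffices to find a cell which contains a screening point and on which $h\le H'$. After solving it, either (a) or (b) applies with the pivot $v'$.

- Suppose $H'\ge u+H$. Every $w\in T_L$ has $w_2\le u<u+H<v_2'$. So the aiming segment has a point $q$ with $q_2=u+H$, this point screens $T_L$, and $q_1\ge0$. Since $u+H\in Y\setminus\{\min Y\}$ and $0\in X$, some cell in the half-plane $x_1\ge0$ has $q$ on its top side. On this cell $h\le u+H\le H'$.
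- Suppose $H'<u+H$. By (3.2), $H'<4u/3$. Take the screening point $q$ with $q_1=u$. Since $w^*_1\ge0$ and $h(w^*)\le0$, we have $h(q)\le H'u/u'\le H'/4$. The interval $(u+H'/4,\,u+H')$ lies in $[u,u']$ and is longer than $s$. It therefore contains a value of $Y$, and this value exceeds $q_2$. Hence $h\le H'$ on any cell having $q$ on its left side.

Apart from the cell problems, we have used a bounded number of scans and median computations. Each takes $O(n)$ time [4]. □

For each $\xi\in X$ the algorithm keeps a block $J_\xi$ of $c_\xi$ consecutive rows. The invariant is that all points of $R$ on the line $x_1=\xi$ outside these rows are dominated. The *middle row* of the block is its $\lceil c_\xi/2\rceil$-th row. Put

$$\mu_\xi=\max\{c_\xi-2,0\},\qquad\Phi=\sum_{\xi\in X}\mu_\xi .$$

We use the theorem of Megiddo [13] that two finite planar sets which are strictly separated by a line can be bisected by a common line in linear time.

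**Algorithm 3.1.** *Search for a most robust location*

**Input:** $A$, $\hat\omega$, $B$ and a solver for the cell problems.
**Output:** A maximizer of $\rho$.

1. Sort $X$ and $Y$. Let every $J_\xi$ consist of all rows.
2. While $\Phi>0$ do:

   (a) On each line $x_1=\xi$, place $\lfloor2n\mu_\xi/\Phi\rfloor$ points, called *markers*, strictly inside the middle row of $J_\xi$. Give all markers distinct ordinates, and let $M$ be their number.

   (b) If some line carries at least $M/18$ markers, solve a cell containing them and go to (e).

   (c) Split the lines carrying markers into nine consecutive groups, each with at least $M/18$ markers. Let $W_L$ be the markers of a group of least horizontal width. Reflecting the first coordinate if necessary, assume that at least four groups lie to its right. Let $W_R$ be the markers of the fourth of these.

   (d) Find a non-horizontal line bisecting $W_L$ and $W_R$, and apply Lemma 3.1.

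   (e) On each line with a settled marker, take one such marker. Delete from $J_\xi$ the rows beyond the middle row in the direction of its dominated half-line.
3. Perform a binary search over $X$. To test $\xi$, solve at most two cells covering the line $x_1=\xi$ within $J_\xi$. If $z$ now lies on this line, solve all cells containing $z$, and output $z$ if none improves on it. Continue on the side of the line containing the current $z$.
4. If a column remains, maximize $F$ on it as in Section 2.2. Output $z$.

**Theorem 3.2.** *Under (A1)–(A3), Algorithm 3.1 finds a most robust location in $\mathbb R^2$ for Manhattan distances by solving $O(\log n)$ cell problems. If an optimal solution and the optimal value of each cell problem can be found in $O(\mathcal K)$ time, the total time is*

$$O(n\log n+\mathcal K\log n).$$

*Proof.* Consider one pass of Step 2. As $|X|\le n$, we have $n\le M\le2n$. Distinct ordinates are obtained by placing the $i$-th marker at the fraction $i/(M+1)$ of the height of its row. In Step 2(b), all markers of the line are settled by Lemma 2.2 and (3.1).

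In Step 2(c), every line has fewer than $M/18$ markers. Scan from the left, and close each of the first eight groups as soon as it has at least $M/18$ markers. These groups have fewer than $M/9$ markers each, so enough remain for the ninth. Every group contains at least two lines.

Let $[t,u]$ be the range of abscissae of $W_L$, and $u'$ the least abscissa of $W_R$. Then $t<u<u'<\max X$. Three groups of width at least $u-t$ lie between $u$ and $u'$, so $u'-t\ge4(u-t)$. A common bisector of $W_L$ and $W_R$ cannot be vertical. If it is horizontal, it contains at most one marker. A small rotation about that marker, or about any point of the line if there is none, then gives a non-horizontal bisector in $O(n)$ time. Thus Lemma 3.1 applies.

In either case at least $M/72\ge n/72$ markers are settled. Line $\xi$ carries at most $2n\mu_\xi/\Phi$ markers, so the values $\mu_\xi$ of the lines treated in Step 2(e) add up to at least $\Phi/144$. On each of these lines the invariant is preserved, and at most $\lfloor c_\xi/2\rfloor+1$ rows remain. Hence $\mu_\xi$ is at least halved, and $\Phi$ is multiplied by at most $1-1/288$. Since $\Phi$ is an integer and initially at most $n^2$, there are $O(\log n)$ passes. Each uses at most four cell problems and $O(n)$ further operations.

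In Step 3 every block has at most two rows. Once the cells covering the tested line are solved, all points of $R$ on that line are dominated. Suppose $z$ lies on the line. If no cell containing $z$ improves on it, then $z$ is a local maximizer on $R$, hence a global one by Lemma 2.1. If some cell improves on it, the new $z$ is off the line.

With $z$ off the line, every undominated $x\in R$ lies strictly on the same side as $z$, because all points of $(z,x]$ are undominated. After $O(\log n)$ tests, the undominated points of $R$, if there are any, are confined to one column. Step 4 then finds a maximizer with $O(\log n)$ more cell problems. □

### 3.2 How many cells are needed

A *cell procedure* is a deterministic algorithm which knows $A$, $\hat\omega$ and $B$, and learns about the norm only by submitting cells to a solver. It must output a most robust location for every absolute norm and every correct solver. Its computing time is not restricted.

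**Theorem 3.3.** *For every sufficiently large integer $m$ there are data $A,\hat\omega,B$ with $n=m^2+3$, satisfying (A1) and (A3), for which the following holds in the worst case over absolute norms.*

1. *Every cell procedure solves at least $\log_{13}m$ cells.*
2. *If the solver reports optimal solutions but no values, every cell procedure solves more than $\frac14\log_2m\,(\log_2m-1)$ cells.*

The proof is given in the Appendix. The numbers of cells in Theorem 3.2 and in Corollary 2.4 are therefore both of optimal order for the information they use.

### 3.3 Particular error norms

For explicit norms, the procedure of Section 2.2 can be combined with an aggregation of demand points.

Let $T$ be a rectangle which is a union of cells. Call a pair $(a,j)$ *open* if $a_j$ is interior to the range of $x_j$ on $T$. Let $A'$ be the set of demand points without an open pair. For $a\in A'$, the distance $d_a$ is affine on $T$.

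We store the points of $A\setminus A'$ individually. The points of $A'$ are replaced by a *summary*, consisting of the affine function $\sum_{a\in A'}\hat\omega_ad_a$ and the data below. The summary has size $O(\kappa)$, and a point can be added to it in $O(\kappa)$ time.

**3.3.1 Maximum error and polyhedral norms.** Suppose the unit ball is a polytope, given by its $\kappa$ nonnegative extreme points $r$. Then $D=\max_r\sum_ar_ad_a$, and we store the $\kappa$ affine functions $\sum_{a\in A'}r_ad_a$. For the norms $\max_a|\omega_a|$ and $\max_a|\omega_a|/\hat\omega_a$ we have $\kappa=1$.

**3.3.2 Sum of errors.** Here $D=\max_ad_a$. For each of the four possible gradients we store the largest function $d_a$, $a\in A'$, with that gradient. We may take $\kappa=1$.

**3.3.3 Euclidean error.** Here $D^2=\sum_ad_a^2$, and we store the quadratic polynomial $\sum_{a\in A'}d_a^2$. Again $\kappa=1$.

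**Proposition 3.4.** *Under (A1)–(A3), a most robust location in $\mathbb R^2$ for Manhattan distances can be found in $O(n)$ time for the absolute or relative maximum error, the sum of errors and the Euclidean error. For an absolute polyhedral norm given by the $\kappa$ nonnegative extreme points of its unit ball, $O(\kappa n)$ time suffices.*

*Proof.* Suppose first that $T$ has no open pair. Then $N$ is affine on $T$, and if $N\le0$ on $T$, a corner is optimal. Otherwise apply the substitution $\theta=1/N(x)$, $y=\theta x$ of Charnes and Cooper [7]. We must minimize $\theta D(y/\theta)$ subject to the linear constraints

$$\theta N(y/\theta)=1,\qquad y\in\theta T,\qquad\theta\ge0.$$

These exclude $\theta=0$, since $T$ is bounded. In cases 3.3.1 and 3.3.2 this is a linear program with four variables and $O(\kappa)$ constraints, solvable in $O(\kappa)$ time [12]. In case 3.3.3, squaring the objective gives a convex quadratic program of constant size. It is solved exactly by enumerating the active sets in its optimality conditions.

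Now suppose $T$ has $\nu>0$ open pairs. Choose a coordinate $j$ accounting for at least half of them. Let $\alpha$ be the median of the corresponding values $a_j$, and $\beta$ the next grid value. Solve the slab $\alpha\le x_j\le\beta$ recursively; it has no open pair in coordinate $j$. By Lemma 2.3 we either finish or pass to one side of the slab, where at most $3\nu/4$ pairs are open. Both subproblems can be prepared in $O(\kappa\nu)$ time.

Let $C_k(\nu)$ bound the time when at most $\nu$ pairs are open and they involve at most $k$ coordinates. Then $C_0(\nu)$ and $C_k(0)$ are $O(\kappa)$, and

$$C_k(\nu)\le C_{k-1}(\nu)+C_k(\lfloor3\nu/4\rfloor)+O(\kappa\nu)\qquad(k=1,2;\ \nu\ge1).$$

Summing the geometric series, first for $k=1$ and then for $k=2$, gives $C_2(2n)=O(\kappa n)$. □

For comparison, [5] obtains $O(n\log n)$ for the maximum error. For the sum of errors it obtains $O(n^2)$ and indicates a speed-up by heaps. Its bound for polyhedral norms is $n^2$ times the number of extreme points, and it treats the Euclidean error by an iterative method.

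## 4 Conclusions and extensions

For the planar Manhattan problem with a general absolute error norm, the number of cells that a deterministic search must solve is $\Theta(\log n)$ if optimal values can be compared, and $\Theta(\log^2n)$ if they cannot.

Algorithm 3.1 uses the objective only through Lemma 2.1. It therefore also maximizes any concave function $\mathbb R^2\to\mathbb R$ over an arbitrarily spaced rectangular grid with logarithmically many cell problems. The constants in our analysis are large, and we make no claim about its practical speed.

Lemma 3.1 relies on all vertical lines being cut at the same ordinates. We leave open whether optimal solutions and values alone give a logarithmic bound in higher dimensions, or for the subdivisions generated by other polyhedral distances.

## 5 Appendix

We construct the instances for Theorem 3.3. In this section $M=m^2$. Let $A$ consist of the points $(i,i)$, $i=0,\dots,M$, together with $(0,M)$ and $(M,0)$, and let all $\hat\omega_a=1$. Then $R=[0,M]^2$, and the cells are unit squares.

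The norm depends on an index $\tau\in\{0,\dots,m-1\}$ and on numbers

$$t_k\in\{km+\tfrac12,\ km+\tfrac32,\ \dots,\ km+m-\tfrac12\},\qquad k=0,\dots,m-1.$$

With $\varepsilon=1/(4M)$ and $\Lambda=8M$, define

$$\ell_k(x)=\begin{cases}x_1-\varepsilon x_2-t_k&k\text{ even},\\x_2-\varepsilon x_1-t_k&k\text{ odd},\end{cases}\qquad\varphi_k=\begin{cases}\Lambda^k\ell_k&k>\tau,\\-\Lambda^{m-k}\ell_k&k\le\tau,\end{cases}\qquad\varphi=\max_k\varphi_k .$$

Note that $|\ell_k|\le M$ on $R$.

**Lemma 5.1.** *There is a constant $\Gamma\ge1$ such that, for each $(t,\tau)$, some absolute norm gives $D=\Gamma+\varphi$ on $R$.*

*Proof.* Let $c$ be the center of $R$. For a corner $a$ of $R$ we have $d_a(x)=M-s_a\cdot(x-c)$ on $R$, where $s_a\in\{-1,1\}^2$ is the sign vector of $a-c$. Summing over the four corners, we get for any $\gamma\in\mathbb R$ and $b\in\mathbb R^2$

$$\gamma+b\cdot(x-c)=\sum_a\tfrac14\,(\gamma/M-s_a\cdot b)\,d_a(x).$$

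There are finitely many pairs $(t,\tau)$. So for large $\Gamma$, every function $\Gamma+\varphi_k$ is at least $2M$ on $R$ and equals $\sum_ar^k_ad_a$ there, with $r^k\ge0$. Let $\|\cdot\|$ be the norm whose dual is

$$\|y\|^\circ=\max\Big\{\max_a|y_a|,\ \max_k\sum_ar_a^k|y_a|\Big\}.$$

Both norms are absolute, and the claim follows from $d_a\le2M$ on $R$. □

For a cell $Q=[i,i+1]\times[j,j+1]$, put $\alpha=\lfloor i/m\rfloor$ and $\beta=\lfloor j/m\rfloor$. Call an even index $k$ *low*, *hit* or *high* according as $t_k$ is less than, equal to or greater than $i+\frac12$. For odd $k$, use $j+\frac12$ instead.

On $Q$ we have $\ell_k\ge\frac14$ for low $k$, and $\ell_k\le-\frac14$ for high $k$. Even indices below $\alpha$ are low, and those above $\alpha$ are high. The same holds for odd indices and $\beta$.

**Lemma 5.2.** *For $B$ sufficiently large, independently of $(t,\tau)$, the following holds.*

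1. *For fixed $t$, instances with different $\tau$ have no most robust location in common.*
2. *If $\tau$ is at distance at least 3 from both $\alpha$ and $\beta$, the restriction of $F$ to $Q$ is determined by the signs of $\tau-\alpha$ and $\tau-\beta$ and by those $t_k$ with $k$ within distance 2 of $\alpha$ or $\beta$.*
3. *If in addition $|\alpha-\beta|\ge3$, or no index is hit, then $F$ has a unique maximizer on $Q$. It is a corner, determined in the first case by the sign of $\alpha-\beta$ and in the second by the set of low indices.*

*Proof.* 1. At $x_1=x_2=(\tau+1)m$ we have $\varphi\le-\frac14$. On $R$ we have $B-2Mn\le N\le B$, and for large $B$ also $F=N/(\Gamma+\varphi)>0$. Hence, for large $B$, every maximizer in $R$ has $\varphi<0$. There is no maximizer outside $R$, since projection onto $R$ strictly increases $N$ and does not increase $D$. If $\tau<\tau'$, the condition $\varphi<0$ requires $\ell_{\tau'}<0$ for $\tau$, but $\ell_{\tau'}>0$ for $\tau'$.

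2\. By the choice of $\Lambda$, two facts hold on $Q$.

- If $k>\tau$ is low, then $\varphi_k$ is positive and exceeds every $\varphi_{k'}$ with $\tau<k'<k$.
- If $k\le\tau$ is high, then $\varphi_k$ is positive and exceeds every $\varphi_{k'}$ with $k<k'\le\tau$.

Let $k_-=\min\{\alpha,\beta\}$ and $k_+=\max\{\alpha,\beta\}$. All indices above $k_+$ are high, and all indices below $k_-$ are low. If $\tau\le k_+-3$, one of $k_+-1,k_+-2$ is low and exceeds $\tau$. If $\tau\ge k_-+3$, one of $k_-+1,k_-+2$ is high and is at most $\tau$. At least one of these cases occurs, so $\varphi>0$ on $Q$.

Call $k$ *active* if $\varphi_k=\varphi$ somewhere on $Q$. It follows that every active index satisfies

$$\tau<k_+-2\le k\le k_+\qquad\text{or}\qquad k_-\le k\le k_-+2<\tau.\tag{5.1}$$

This proves 2.

3\. Let $\alpha\ge\beta+3$. In the first range of (5.1) the odd indices are high, and in the second the even indices are low. The corresponding functions $\varphi_k$ are negative. Thus

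$$\text{active indices }k>\tau\text{ are even, and active indices }k\le\tau\text{ are odd.}\tag{5.2}$$

If $\beta\ge\alpha+3$, the parities are reversed.

Suppose instead that no index is hit. Let $k_0$ be the largest low even index ($-2$ if there is none), and $k_1$ the largest low odd index ($-1$ if there is none). An active $k>\tau$ must be the largest low index, namely $\max\{k_0,k_1\}$. An active $k\le\tau$ must be the smallest high index, namely $\min\{k_0,k_1\}+2$. So (5.2) holds if $k_0>k_1$, and the parities are reversed otherwise.

Under (5.2), $\varphi$ increases in $x_1$ and decreases in $x_2$ on $Q$, at rate at least $\varepsilon$. Hence $\log(\Gamma+\varphi)$ does so at a rate bounded below by a positive constant independent of $B$, $t$ and $\tau$. The rates of change of $\log N$ are at most $n/(B-2Mn)$. For large $B$, the upper left corner is therefore the unique maximizer of $F$ on $Q$. With reversed parities it is the lower right corner. □

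*Proof of Theorem 3.3.* Fix $B$ as in Lemma 5.2, and let the solver return the lexicographically smallest maximizer.

1\. Fix $t$. For a given cell, at most ten values of $\tau$ are within distance 2 of $\alpha$ or $\beta$. By Lemma 5.2, the other values produce at most three different restrictions of $F$. So each cell has at most 13 possible answers. The $m$ values of $\tau$ require different outputs, so the decision tree has depth at least $\log_{13}m$.

2\. An adversary keeps an interval $\Theta$ of candidates for $\tau$ and, for each $k$, a block $V_k$ of consecutive candidates for $t_k$. Initially all candidates are present. If a submitted cell has $|\alpha-\beta|\ge3$, the adversary returns the corner given by Lemma 5.2. Otherwise it proceeds as follows.

- If $\alpha$ is even, $|V_\alpha|>1$ and $i+\frac12\in V_\alpha$, it deletes this value and keeps the larger remaining block. It treats an odd $\beta$ and $j+\frac12$ in the same way. Now the status of each index is the same for all $t\in\prod_kV_k$.
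- If no index is hit, it returns the corner given by Lemma 5.2.
- If an index is hit, it reduces each $V_k$ with $|k-\alpha|\le4$ to a single value. It removes $[\alpha-4,\alpha+4]$ from $\Theta$ and keeps the larger remaining interval. By Lemma 5.2, $F$ is now determined on the cell, and the adversary returns the solver's answer.

All answers are correct for every $t\in\prod_kV_k$ and every $\tau\in\Theta$ at distance at least 3 from the numbers $\alpha,\beta$ of all submitted cells.

Suppose the procedure stops after $L\le\frac14\log_2m\,(\log_2m-1)$ cells. Call a submission *fresh* if it hits an index $k$ belonging to the current $\Theta$. For such an index, $V_k$ has become a singleton through deletions alone, because indices fixed after a hit leave $\Theta$. A deletion at most halves $|V_k|+1$, so this took at least $\log_2m-1$ deletions.

Different fresh submissions have different such indices, and each submission causes at most two deletions. The number $f$ of fresh submissions therefore satisfies

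$$f\le\frac{2L}{\log_2m-1}\le\tfrac12\log_2m .$$

A fresh submission leaves at least $(|\Theta|-9)/2$ elements in $\Theta$. Any other submission with a hit removes an interval containing an index outside $\Theta$. It therefore does not split $\Theta$, and it costs at most nine elements. Submissions without a hit leave $\Theta$ unchanged. At the end,

$$|\Theta|\ge m2^{-f}-9L\ge\sqrt m-9L .$$

The distance condition excludes at most $10L$ further values. For large $m$ we have $\sqrt m-19L\ge2$, so two values of $\tau$ are consistent with all answers for the same $t$. By Lemma 5.2, the output is wrong for one of them. □
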